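\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\w}{_{\mathcal W}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{A short analysis of a vector equation with a diagonally dominant $M$-matrix and of its doubling algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The equation $Ax-\|x\|_1x=b$ is studied for an $M$-matrix $A$ whose column sums are at least $2\beta>0$ and a nonzero vector $b\ge0$ with $\|b\|_1\le\beta^2$. For Toeplitz $A$, Wang, Kim and Meng showed that exactly one solution has norm at most $\beta$. For $\|b\|_1<\beta^2$ they also showed that a structure-preserving doubling algorithm (SDA) never breaks down and converges to this solution with rate at least $1/2$. We give shorter proofs of both results. Uniqueness is obtained by subtracting two solutions. The applicability and the rate of SDA both follow from one fact: the scaled norms of a solution of a linear three-term recurrence form a convex sequence. The resulting error bound shows quadratic convergence for $\|b\|_1<\beta^2$. It also covers the boundary case $\|b\|_1=\beta^2$, where it can be attained at every step.
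\end{abstract}

\section{Introduction}

The subject of this note is the equation
\begin{equation}\label{eq:main}
Ax-\|x\|_1x=b,
\end{equation}
in which $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$ satisfy, for some $\beta>0$ and $s\ge0$,
\begin{equation}\label{eq:hyp}
A=(2\beta+s)I-B,\quad B\ge0,\quad \|B\|_1\le s,\qquad b\ge0,\quad 0<\|b\|_1\le\beta^2 .
\end{equation}
The condition on $A$ says that its off-diagonal entries are nonpositive and its column sums are at least $2\beta$. Wang, Kim and Meng \cite{WKM} arrived at \eqref{eq:main}, with a Toeplitz matrix $B$, by truncating the equation for the rank-one part of the square root of a semi-infinite quasi-Toeplitz $M$-matrix.

Two results of \cite{WKM} are reproved here. The first \cite[Theorems 2.3 and 2.5]{WKM} is that exactly one solution $x_*$ has norm at most $\beta$. It is obtained there by differentiating $\mu\mapsto\|(A-\mu I)^{-1}b\|_1$ and bounding the derivative. The second \cite[Lemma 3.6 and Theorems 3.7, 3.8]{WKM} is that, for $\|b\|_1<\beta^2$, a structure-preserving doubling algorithm (SDA) is well defined, has nonnegative iterates $c_k,u_k,v_k,F_k$, and satisfies $\|x_*-u_k\|_1<2^{-k}$. Its proof derives coupled nonlinear inequalities for $\|u_kv_k^T\|_1$ and $\|c_kF_k\|_1$, verifies explicit majorants for them by induction, and bounds $\|x_*v_k^T\|_1$ by a further induction. Quadratic convergence is reported in \cite{WKM} as a numerical observation, and the analysis of the algorithm for $\|b\|_1=\beta^2$ is postponed.

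Doubling has a large literature. For $x\ge0$, equation \eqref{eq:main} can be written as the $M$-matrix Riccati equation $x\one^Tx-(A-\beta I)x-x\beta+b=0$. For equations of this type, doubling algorithms are known to converge quadratically in the noncritical case \cite{GLX,BIM} and at least linearly with rate $1/2$ in the critical case \cite{CCG}; see \cite{LLX} for a recent general framework. These results rest on $M$-matrix theory and on the spectral structure of an associated pencil, and we do not use them.

Our proof estimates nothing along the nonlinear iteration. The iterate $F_k$ is the inverse of a block $S_{2^k}$ of the $2^k$th power of a fixed matrix. The blocks $S_m$ obey a \emph{linear} recurrence, and the triangle inequality shows that $\beta^{-m}\|S_mz\|_1$ is convex in $m$, hence at least $(m+1)\|z\|_1$. This single inequality excludes breakdown and gives, under \eqref{eq:hyp},
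\[
\|x_*-u_k\|_1\le\frac{\beta}{2^k+1}\Big(\frac{\|b\|_1}{\beta^2}\Big)^{2^k+1}.
\]

Several ingredients are borrowed. The reduction of existence to a scalar fixed point, the algorithm, and the identities \eqref{eq:err} are from \cite{WKM}. The view of doubling as repeated squaring in factored form is standard \cite{And,BIM,NP}; Poloni \cite[Section 4.2]{Pol} records, for discrete-time Riccati equations, how the iterates appear in the blocks of the powers. The elimination in Lemma \ref{lem:double} is the composition rule for scattering matrices \cite{Red}. The convexity argument is the familiar one for diagonally dominant three-term recurrences, and block diagonal dominance was used to analyze cyclic reduction by Heller \cite{Hel}. Our contribution is to apply this argument to the blocks $S_m$, where it replaces all the estimates for SDA listed above.

After fixing notation, we prove existence and uniqueness in Section \ref{sec:theory} and analyze SDA in Section \ref{sec:num}. Section \ref{sec:ex} shows that the error bound can be attained. The proofs rely on none of the cited results. The relaxed fixed-point and Newton iterations of \cite{WKM} are not discussed.

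\subsection{Preliminary concepts}\label{sec:prelim}

Inequalities between vectors or matrices are entrywise, $\one$ is the vector of ones, and the norm $\|\cdot\|_1$ of a matrix is its largest absolute column sum. Condition \eqref{eq:hyp} is assumed throughout. For $0\le\mu\le\beta$, the triangle inequality gives
\begin{equation}\label{eq:lower}
\|(A-\mu I)z\|_1\ge(2\beta-\mu)\|z\|_1\ge\beta\|z\|_1,\qquad z\in\mathbb R^n .
\end{equation}
Hence $A-\mu I$ is invertible. Since $\|B\|_1<2\beta+s-\mu$, the Neumann series shows that $(A-\mu I)^{-1}\ge0$.

In \cite{WKM} one has $A=(2\gamma-\|a\|\w)I-T_n(a)$, where $T_n(a)=(a_{j-i})_{i,j=1}^n\ge0$ and $\|a\|\w=\sum_i|a_i|<\gamma$. As $\|T_n(a)\|_1\le\|a\|\w$, this is the case
\[
B=T_n(a),\qquad s=\|a\|\w,\qquad \beta=\gamma-\|a\|\w
\]
of \eqref{eq:hyp}. Theorem 2.5 of \cite{WKM} allows any such $\gamma$ and $\|b\|_1\le\beta^2$. The other results quoted above take $\gamma=1$, so that $\beta\le1$, and $\|b\|_1<\beta^2$.

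\section{Theoretical analysis}\label{sec:theory}

\begin{theorem}[Existence and uniqueness]\label{thm:exist}
Under \eqref{eq:hyp}, equation \eqref{eq:main} has exactly one solution $x_*$ with $\|x_*\|_1\le\beta$. This solution is nonnegative, and $\mu_*:=\|x_*\|_1$ satisfies $0<\mu_*\le\|b\|_1/\beta$. In particular, $\mu_*<\beta$ if $\|b\|_1<\beta^2$.
\end{theorem}

\begin{proof}
By \eqref{eq:lower}, the continuous function $\mu\mapsto\|(A-\mu I)^{-1}b\|_1$ maps $[0,\beta]$ into $(0,\|b\|_1/\beta]\subseteq[0,\beta]$. It therefore has a fixed point $\mu_*$. The vector $x_*=(A-\mu_*I)^{-1}b\ge0$ has norm $\mu_*$, so it solves \eqref{eq:main}.

Suppose $x\ne y$ are solutions with $\nu=\|y\|_1\le\mu=\|x\|_1\le\beta$. Subtracting the two equations gives $(A-\mu I)(x-y)=(\mu-\nu)y$, and then \eqref{eq:lower} yields
\[
0<\beta\|x-y\|_1\le(\mu-\nu)\nu\le\nu\|x-y\|_1 .
\]
This forces both $\nu<\mu$ and $\beta\le\nu$, which contradicts $\mu\le\beta$.
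\end{proof}

\section{Numerical treatment}\label{sec:num}

The SDA of \cite{WKM} starts from $c_0=\one^TA^{-1}b$, $u_0=A^{-1}b$, $v_0=A^{-T}\one$, $F_0=A^{-1}$ and computes
\begin{equation}\label{eq:sda}
\begin{aligned}
c_{k+1}&=c_k^2/d_k, & u_{k+1}&=u_k+c_kF_k(I-u_kv_k^T)^{-1}u_k,\\
v_{k+1}&=v_k+c_kF_k^Tv_k/d_k,\qquad & F_{k+1}&=F_k(I-u_kv_k^T)^{-1}F_k,
\end{aligned}
\end{equation}
where $d_k=1-v_k^Tu_k=\det(I-u_kv_k^T)$. A step can be carried out exactly when $d_k\ne0$.

\subsection{A linear recurrence}

By a \emph{trajectory} we mean a sequence $(p_j,y_j)\in\mathbb R\times\mathbb R^n$, $j\ge0$, such that
\begin{equation}\label{eq:traj}
\begin{pmatrix}p_{j+1}\\y_{j+1}\end{pmatrix}=H\begin{pmatrix}p_j\\y_j\end{pmatrix},
\qquad H=\begin{pmatrix}0&\one^T\\-b&A\end{pmatrix}.
\end{equation}
Let $S_m$ be the trailing $n\times n$ block of $H^m$, so that $y_m=S_my_0$ whenever $p_0=0$. The following lemma contains the only estimate we need.

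\begin{lemma}\label{lem:convex}
For all $m\ge0$ and $z\in\mathbb R^n$ we have $\|S_mz\|_1\ge(m+1)\beta^m\|z\|_1$. In particular, $S_m$ is invertible.
\end{lemma}

\begin{proof}
Take the trajectory starting at $(0,z)$ and put $y_{-1}=0$. Then $y_{j+1}=Ay_j-b\one^Ty_{j-1}$ for $j\ge0$, so \eqref{eq:lower} with $\mu=0$ and the bound $\|b\|_1\le\beta^2$ give
\[
\|y_{j+1}\|_1\ge2\beta\|y_j\|_1-\beta^2\|y_{j-1}\|_1 .
\]
For $t_j=\beta^{-j}\|y_j\|_1$ this reads $t_{j+1}-t_j\ge t_j-t_{j-1}$. Since $t_{-1}=0$ and $t_0=\|z\|_1$, every increment is at least $\|z\|_1$, and $t_m\ge(m+1)\|z\|_1$.
\end{proof}

\subsection{Doubling algorithm}

The $k$th iterate of SDA relates the two ends of a stretch of trajectory of length $2^k$.

\begin{lemma}\label{lem:double}
Iteration \eqref{eq:sda} is well defined for all $k\ge0$. With $m=2^k$, every trajectory satisfies
\begin{equation}\label{eq:ends}
p_m=c_kp_0+v_k^Ty_m,\qquad y_0=u_kp_0+F_ky_m .
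\end{equation}
Consequently, $F_k=S_m^{-1}$.
\end{lemma}

\begin{proof}
The last claim is the second equation of \eqref{eq:ends} with $p_0=0$. We prove the rest by induction. For $k=0$, equation \eqref{eq:traj} gives $y_0=A^{-1}bp_0+A^{-1}y_1$ and $p_1=\one^Ty_0$, which is \eqref{eq:ends}.

Assume \eqref{eq:ends} for some $k$, and omit the subscript $k$. Applied to the trajectory starting at $(p_m,y_m)$, it gives
\begin{equation}\label{eq:shift}
p_{2m}=cp_m+v^Ty_{2m},\qquad y_m=up_m+Fy_{2m}.
\end{equation}
Substituting the expressions for $p_m$ and $y_m$ into each other, we get
\begin{equation}\label{eq:mid}
d\,p_m=cp_0+v^TFy_{2m},\qquad (I-uv^T)y_m=cup_0+Fy_{2m}.
\end{equation}
For $p_0=0$, the second equation says that $(I-uv^T)S_m=FS_{2m}=S_m^{-1}S_{2m}$. This matrix is invertible by Lemma \ref{lem:convex}, so $d\ne0$ and the next step is defined. Now solve \eqref{eq:mid} for $p_m$ and $y_m$, and insert the result in the expressions for $p_{2m}$ and $y_0$:
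\begin{align*}
p_{2m}&=(c^2/d)\,p_0+(v+cF^Tv/d)^Ty_{2m},\\
y_0&=\big(u+cF(I-uv^T)^{-1}u\big)p_0+F(I-uv^T)^{-1}Fy_{2m}.
\end{align*}
By \eqref{eq:sda}, this is \eqref{eq:ends} for $k+1$.
\end{proof}

\begin{theorem}[Convergence of SDA]\label{thm:sda}
Under \eqref{eq:hyp}, iteration \eqref{eq:sda} never breaks down, and for all $k\ge0$
\begin{equation}\label{eq:bound}
\|x_*-u_k\|_1\le\frac{\mu_*}{2^k+1}\Big(\frac{\mu_*}{\beta}\Big)^{2^k}
\le\frac{\beta}{2^k+1}\Big(\frac{\|b\|_1}{\beta^2}\Big)^{2^k+1}.
\end{equation}
Thus $u_k$ converges to $x_*$ at least R-linearly with rate $1/2$, and R-quadratically if $\|b\|_1<\beta^2$.
\end{theorem}

\begin{proof}
Breakdown is excluded by Lemma \ref{lem:double}. Since $x_*\ge0$, we have $\one^Tx_*=\mu_*$, and \eqref{eq:main} shows that $(p_j,y_j)=\mu_*^j(1,x_*)$ is a trajectory. For this trajectory and $m=2^k$, the relations \eqref{eq:ends} become
\begin{equation}\label{eq:err}
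c_k=\mu_*^m(1-v_k^Tx_*),\qquad x_*-u_k=\mu_*^mF_kx_* .
\end{equation}
By Lemma \ref{lem:convex}, $\|F_k\|_1=\|S_m^{-1}\|_1\le1/((m+1)\beta^m)$. This gives the first inequality in \eqref{eq:bound}, and $\mu_*\le\|b\|_1/\beta$ gives the second.
\end{proof}

\begin{remark}
When $\beta\le1$, the bound \eqref{eq:bound} implies the estimate $\|x_*-u_k\|_1<2^{-k}$ obtained in \cite{WKM}. Lemma \ref{lem:convex} also accounts for the rate $1/2$: the blocks $\beta^{-m}S_m$ grow at least linearly in $m$, and each step of SDA doubles $m$.
\end{remark}

The signs of the iterates played no part above. To recover \cite[Theorem 3.7]{WKM} as well, we read them off from \eqref{eq:err}, by the kind of argument customary for $M$-matrix Riccati equations \cite{GLX}.

\begin{theorem}\label{thm:sign}
Under \eqref{eq:hyp}, for all $k\ge0$ we have $c_k>0$, $u_k\ge0$, $v_k\ge0$, $F_k\ge0$ and $u_k\le u_{k+1}\le x_*$.
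\end{theorem}

\begin{proof}
The four sign conditions hold for $k=0$, because $A^{-1}\ge0$, $b\ge0$ and $b\ne0$. If they hold for $k$, then \eqref{eq:err} gives $u_k\le x_*$ and $v_k^Tu_k\le v_k^Tx_*<1$. Hence $d_k>0$ and $(I-u_kv_k^T)^{-1}=I+u_kv_k^T/d_k\ge0$. By \eqref{eq:sda}, the sign conditions hold for $k+1$, and $u_{k+1}\ge u_k$.
\end{proof}

\section{An example}\label{sec:ex}

The rate $1/2$ cannot be improved under \eqref{eq:hyp} alone.

\begin{example}
In addition to \eqref{eq:hyp}, let $\one^TA=2\beta\one^T$ and $\|b\|_1=\beta^2$. Then $\|x_*-u_k\|_1=\beta/(2^k+1)$ for every $k\ge0$.
\end{example}

To see this, sum the entries of \eqref{eq:main} to get $2\beta\mu_*-\mu_*^2=\beta^2$, that is, $\mu_*=\beta$. For the trajectory in the proof of Lemma \ref{lem:convex}, the numbers $\beta^{-j}\one^Ty_j$ now have constant increments, so $\one^TS_m=(m+1)\beta^m\one^T$. With $m=2^k$, it follows from \eqref{eq:err} that $\one^T(x_*-u_k)=\beta/(m+1)$. This lower bound for $\|x_*-u_k\|_1$ equals the upper bound \eqref{eq:bound}.

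The last numerical example in \cite{WKM} has $n=5$, $A=\frac{13}{4}I-\frac14\one\one^T$ and $b=(1,0,0,0,0)^T$. It is of this type with $\beta=1$, so in exact arithmetic the error of SDA after $k$ steps is $1/(2^k+1)$.

\section{Conclusions}

Under \eqref{eq:hyp}, both the solvability of \eqref{eq:main} and the behavior of SDA come from comparing $\|Az\|_1\ge2\beta\|z\|_1$ with $\|b\|_1\le\beta^2$. Applied to the difference of two solutions, the first inequality gives uniqueness in the ball of radius $\beta$. Applied to the recurrence \eqref{eq:traj}, the two together give a convex sequence, whose linear growth rules out breakdown and bounds the error. The Toeplitz structure is not needed, and the case $\|b\|_1=\beta^2$ requires no separate argument.

\end{document}
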